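# Exact Minimax Rates for Exponential-Family Tensor Completion with Low Tubal Rank and Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images and videos often have low rank and sparse gradients at the same time. Cao, Chen, Zhao, Li and Cichocki exploit both properties with a nonconvex dual total-variation (TV) estimator. For a nearly cubic $n_1\times n_2\times n_3$ tensor of tubal rank $r$ and gradient sparsity $s$, their error bound from $n$ samples has order $rn_3s^2/n$ up to a logarithm. It exceeds their lower bound by a factor $s^2/\max(n_1,n_2)$ and deteriorates as the penalty becomes more nonconvex. We first show that the same estimator, retuned and strongly nonconvex, attains $\min\{s,\,rn_3\max(n_1,n_2)\}/n$ up to one logarithm. We then determine the minimax mean squared error up to constants, for every unitary transform, when the side lengths are comparable and the sampling ratio is at most one. If fibers have at most $V$ jumps on average, the main branch of the rate is
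$$V\Big(\frac1n\log\Big(1+\frac{\min(r,n^{1/3})}{V}\Big)\Big)^{1/3}.$$
This can be polynomially smaller than the minimax rate under either structure alone. A convex program attains the rate up to a second-order term.

*Keywords.* Tensor completion, total variation, tubal rank, exponential-family noise, minimax rate.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $m,\ M$ | $\min(n_1,n_2),\ \max(n_1,n_2)$ |
| $N,\ L,\ \ell_n$ | $n_1n_2n_3,\ \min_k n_k,\ \log(enN)$ |
| $\lVert\boldsymbol A\rVert,\ \lVert\boldsymbol A\rVert_*,\ \sigma_j(\boldsymbol A)$ | spectral norm, nuclear norm, $j$-th largest singular value |
| $\lVert\mathcal X\rVert_2^2$ | $\lVert\mathcal X\rVert_F^2/N$ |
| $\lVert\xi\rVert_{(p)}$ | $(\mathbb E\lvert\xi\rvert^p)^{1/p}$ |
| $C,\ c$ | positive constants depending only on $\alpha$ and the constants in the assumptions in force |

## I. Introduction

Multiway data are frequently recorded only in part, and the recorded values may be counts or bits. Recovery then depends on structure. This paper asks how much is gained from two common structures, low rank and sparse gradients, when both are present.

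### A. Notation and Problem Setup

The unknown tensor $\mathcal X^*$ lies in $\mathbb B(\alpha)=\{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}:\|\mathcal X\|_\infty\le\alpha\}$. We see $n$ noisy entries at random positions, and we measure accuracy by the mean squared error (MSE) $\|\hat{\mathcal X}-\mathcal X^*\|_2^2$. The tubal rank of $\mathcal X^*$ is at most $r$, and the sum of its multi-rank is $\tilde r\le rn_3$. Each of its three gradient tensors has at most $s$ nonzero entries. Throughout, $1\le r\le m$ and $s\ge1$.

### B. Related Work on Total-Variation Regularization

Qiu et al. [2] add TV to the tensor nuclear norm. Wang et al. [3] apply the nuclear norm to the gradients, and Feng et al. [4] carry this over to Poisson data. Cao et al. [1] penalize both the entries and the singular values of the gradients by the transformed $L_1$ function, which has a shape parameter $a$. They call the estimator TDTV$_a$. For $a\gtrsim\alpha\sqrt N$, their Theorem 1 states an MSE bound of order
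$$\frac{(n_1n_2+n_2n_3+n_1n_3)\log(2N)}{n}+\frac{\tilde r s^2\log((n_1+n_2)n_3)}{n}\cdot\frac{\max_k n_k^2}{mn_3}.\tag{1}$$
Their lower bound, of order $\min(1,rMn_3/n)$, is for a class with no sparsity constraint. They leave the case of small $a$ open.

### C. Our Motivation and Contribution

A cubic tensor with one flat interface already has $s=L^2$, and then (1) exceeds one for all $n\le N$. Moreover, (1) multiplies the two complexities, so it cannot show any benefit from having both structures. Our results are the following.

- **The TDTV$_a$ estimator.** For every $a\in(0,\infty]$ and $n\le N$, we improve (1) by a factor of at least $cN^{1/9}$. For small $a$ we obtain $\min(s,rMn_3)\ell_n/n$ (Theorem 1).
- **The exact rate.** Put $V=s\max_kn_k/N$ and $\bar r=\min(r,n^{1/3})$. For comparable side lengths and $n\le N$, the minimax MSE has exact order
$$\boxed{\ \psi=\frac1n+\min\left\{1,\ V^{3/2},\ V\Big(\frac{\log(1+\bar r/V)}{n}\Big)^{1/3},\ \frac{rMn_3}{n}\right\}\ }\tag{2}$$
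(Theorems 2 and 3). The upper bound holds for all shapes and all $n$.
- **A convex estimator.** A pooled, convex version of the model attains $\psi$ whenever $\psi\le r/\log^3(en)$ (Theorem 2).

Sections II and III give background and definitions. Section IV states the results, and the appendices prove them.

## II. Related Works

### A. Completion under One Structure

Klopp [5] and Lafond [6] give near-optimal rates for low-rank matrices, the latter under exponential-family noise. Liu and Weng [7] remove the logarithm in several matrix models. Zhao, Wang and Lou [8] analyze the transformed $L_1$ penalty for matrices, with a slower rate for small $a$.

For sparse gradients, Cai, Choi and Wei [9] obtain the completion bound $\sqrt{s/n}\,\log^{3/2}N$ plus a noise floor. With all entries observed, Fan and Guan [10] obtain rates linear in $s$ by $\ell_0$ penalization, and the exponent $2/3$ for TV on general graphs appears in [11]. For bounded variation in three dimensions, the rate $n^{-1/3}$ is known up to logarithms on lattices [12], [13], in white noise [14] and under random design [15]. The results in [9]–[15] do not use rank.

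### B. Joint Structures

The closest joint result we know is due to Koltchinskii and Rangel [16]. They find rates, up to logarithms, for low-rank matrices that are Sobolev smooth on a graph, and their convex method needs a coherence condition. We treat jumps, tubal rank and arbitrary unitary transforms, with no coherence condition and no logarithmic gap.

## III. Preliminaries

**Definition 1 (transformed slices).** Fix a unitary matrix $U\in\mathbb C^{n_3\times n_3}$, such as the normalized Fourier or cosine matrix. The transformed slices of $\mathcal X$ are $\boldsymbol X_f=\sum_lU_{fl}\mathcal X(:,:,l)$, $f\in[n_3]$. The tubal rank is $\max_f\operatorname{rank}\boldsymbol X_f$, and the sum of the multi-rank is $\sum_f\operatorname{rank}\boldsymbol X_f$.

**Definition 2 (penalties of [1]).** Let $\nabla_k\mathcal X$ be the tensor of differences of consecutive entries along mode $k$. Let $T_a(x)=(a+1)x/(a+x)$ and $T_\infty(x)=x$. With $e$ running over entries, set
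$$\mathrm{TATV}_a(\mathcal X)=\sum_{k=1}^3\sum_eT_a(|\nabla_k\mathcal X|_e),\qquad \mathrm{TCTV}_a(\mathcal X)=\sum_{k=1}^2\sum_{f,j}T_a\big(\sigma_j((\nabla_k\mathcal X)_f)\big).$$

The sets of modes are left to the user in [1]. In TCTV we use the two modes on which $U$ does not act. For $u>0$ and $x\ge0$, concavity and a direct calculation give
$$\min\Big(1,\frac xu\Big)\le\frac{T_a(x)}{T_a(u)}\le\Big(1+\frac{\min(a,x)}u\Big)\mathbf 1_{x\ne0}.\tag{3}$$

**Definition 3 (pooling).** Divide $[0,1)^3$ into $n_1\times n_2\times n_3$ equal voxels and regard a tensor as a step function. Its $L^2$ norm is $\|\mathcal X\|_2$, and its total variation is
$$\mathrm{TV}(\mathcal X)=\sum_k\frac{n_k}N\|\nabla_k\mathcal X\|_{\ell_1}.$$
We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The operator $P_K$ averages a function over each of the $K^3$ cubes of side $1/K$, and $P_K^{(1)}$ is its analogue on $[0,1)$.

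**Definition 4 (slice weights).** Let $\phi_f$ be the function on $[0,1)$ equal to $\sqrt{n_3}\,\overline{U_{fl}}$ on the $l$-th of $n_3$ equal intervals. For $K=2^J$, put
$$\gamma_f=\sum_{j=1}^J\|P^{(1)}_{2^j}\phi_f\|_{L^2}.$$

The $\phi_f$ are orthonormal, so Bessel's inequality gives $\sum_f\|P^{(1)}_{2^j}\phi_f\|_{L^2}^2\le2^j$. By the triangle inequality,
$$\sum_f\gamma_f^2\le16K.\tag{4}$$

## IV. Guaranteed Tensor Completion with Exponential-Family Noise

### A. Observation Model

The pairs $(w_t,Y_t)$, $t\in[n]$, are i.i.d. The position $w_t$ has law $\Pi=(\pi_{ijl})$. Given $w_t$, the value $Y_t$ has density $\exp(xy-F(x))$ with respect to a base measure, where $x=\mathcal X^*_{w_t}$. Its mean is $F'(x)$. Assumptions H1–H4 are those of [1].

- **H1.** $0<\underline\sigma^2\le F''\le\overline\sigma^2$ on $[-\alpha,\alpha]$.
- **H2.** $\pi_{ijl}\ge1/(\mu N)$.
- **H3.** $\sum_j\pi_{ijl}\le\nu/(mn_3)$ and $\sum_i\pi_{ijl}\le\nu/(mn_3)$.
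- **H4.** $\mathbb E_x\exp(|Y-F'(x)|/\delta)\le e$ for $|x|\le\alpha$.

The next assumption is needed only in Theorem 2, and only if $\Pi$ is unknown.

- **H5.** $\pi_{ijl}\le\nu/N$.

Let $\mathbb K(r,s)$ be the set of tensors in $\mathbb B(\alpha)$ with tubal rank at most $r$ and $\max_k\|\nabla_k\mathcal X\|_{\ell_0}\le s$. For a given $\Pi$, the minimax risk is
$$\mathfrak R=\inf_{\hat{\mathcal X}}\sup_{\mathcal X^*\in\mathbb K(r,s)}\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_2^2 .$$

### B. The Dual-TV Model and Its Pooled Version

Draw $z_t$ uniformly in the voxel $w_t$. For a function $g$ on the cube, set
$$\Phi(g)=\frac1n\sum_{t=1}^n\big[F(g(z_t))-Y_tg(z_t)\big].$$
On tensors this is the usual negative log-likelihood. The TDTV$_a$ estimator of [1] is
$$\hat{\mathcal X}\in\arg\min_{\mathcal X\in\mathbb B(\alpha)}\ \Phi(\mathcal X)+\lambda_g\mathrm{TCTV}_a(\mathcal X)+\lambda_h\mathrm{TATV}_a(\mathcal X).\tag{5}$$
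Our pooled model is
$$\hat{\mathcal X}\in\arg\min_{\mathcal X\in\mathbb B(\alpha)}\ \Phi(P\mathcal X)+\lambda_gW(\mathcal X)+\lambda_hS_a(\mathcal X),\tag{6}$$
where
$$W(\mathcal X)=\frac1{\sqrt N}\sum_f\gamma_f\|\boldsymbol X_f\|_*,\qquad S_a(\mathcal X)=\sum_k\frac{n_k}N\sum_e\frac{T_a(|\nabla_k\mathcal X|_e)}{T_a(2\alpha)}.$$
Either $P=P_K$ with the weights of Definition 4, or $P$ is the identity and all $\gamma_f=1$. The output $\check{\mathcal X}$ is the tensor of voxel averages of $P\hat{\mathcal X}$. For $a=\infty$, problem (6) is a convex program in $N$ variables.

By (3) and the monotonicity of $T_a$,
$$\mathrm{TV}\le2\alpha S_a\ \text{ on }\mathbb B(\alpha),\qquad S_a\le3V\ \text{ on }\mathbb K(r,s).\tag{7}$$

### C. Upper Bound Analysis

Below, $C_0$ is a sufficiently large constant.

**Theorem 1.** *Assume H1, H2 and H4. Let $\mathcal X^*\in\mathbb K(r,s)$, and let $\hat{\mathcal X}$ be a global minimizer in (5).*

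*(a) Let $0<a\le\infty$ and $\varepsilon=s\ell_n/n\le1$. Put $u=\max\{n^{-1/2},(\min(a,1)\varepsilon)^{1/3}\}$. If $\lambda_h=C_0\ell_n/(nT_a(u))$ and $\lambda_g\ge0$, then*
$$\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_2^2\le C\Big[\varepsilon+(\min(a,1)\,\varepsilon)^{2/3}+\lambda_g\mathrm{TCTV}_a(\mathcal X^*)\Big].$$

*(b) Assume also H3 and $a<\infty$. Put $\tau=m^{-1}\sqrt{NM\ell_n/n}$. If $\lambda_g=C_0M\ell_n/(nT_a(\tau))$ and $\lambda_h\ge0$, then*
$$\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_2^2\le C\Big[\Big(1+\frac a\tau\Big)\frac{(\tilde r+n_3)M\ell_n}n+\lambda_h\mathrm{TATV}_a(\mathcal X^*)\Big].$$

*In particular, for $0<a\le n^{-1/2}$, choosing the better part and taking its free parameter small enough gives*
$$\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_2^2\le C\min(s,\ rMn_3)\,\ell_n/n.\tag{8}$$

The proof is in Appendix B.

**Remark 1.** Bound (1) is at least $c(N^{2/3}+s^2)\log(2N)/n$ when $\mathcal X^*\neq0$. For $n\le N$, Young's inequality gives
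$$\varepsilon^{2/3}\le s^{2/3}N^{1/3}\ell_n/n\le N^{-1/9}(s^2+N^{2/3})\,\ell_n/n .$$
So part (a), with small $\lambda_g$, gains a factor $cN^{1/9}$ for every $a$ and every shape. Bound (8) is within $\ell_n$ of the lower bound of [1], which removes the gap $s^2/M$.

**Theorem 2.** *Assume H1, H2 and H4, and either that H5 holds or that $\Pi$ is known. Let the shape, $U$ and $n$ be arbitrary.*

*(a) For every $a\in(0,\infty]$, the choices of $P,\lambda_g,\lambda_h$ in Appendix C give*
$$\sup_{\mathcal X^*\in\mathbb K(r,s)}\mathbb E\|\check{\mathcal X}-\mathcal X^*\|_2^2\le C\Big(\psi+\frac{\psi^2\log^3(en)}r\Big).$$
*If H5 is not assumed, (6) is applied to a thinned sample.*

*(b) In all cases, $\mathfrak R\le C\psi$.*

The proof is in Appendix C.

**Remark 2 (the gain from two structures).** For $V\ge r=\bar r$, the third branch of (2) has order $(rV^2/n)^{1/3}$. Thus $n\gg rV^2$ samples suffice. By Theorem 3 below, sparsity alone requires $n\gg V^3$ and rank alone requires $n\gg rMn_3$. For example, take a cube with $r=1$, $V=L^{2/3}$ and $n=L^2$. The minimax MSE is of constant order under either constraint alone, and of order $L^{-2/9}$ under both.

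**Remark 3 (why we pool).** Suppose $\lambda_g=0<\lambda_h$ in (5) and the tensor is cubic. Comparing $\hat{\mathcal X}$ with the tensor that agrees with it on the sample and vanishes elsewhere gives $\mathrm{TV}(\hat{\mathcal X})\le12\alpha n/L^2$. Hence $\hat{\mathcal X}$ is nearly constant when $n\ll L^2$, and it cannot recover even one interface through the middle of the cube. Model (6) recovers such a tensor at rate $n^{-1/3}$. The continuum form of this obstruction is discussed in [15].

### D. Lower Bound Analysis

**Theorem 3.** *Assume H1 and $\max_kn_k\le AL$. Let $\Pi$ and $U$ be arbitrary. There is $c=c(\alpha,\overline\sigma,A)>0$ such that*
$$\mathfrak R\ge c\,\psi\quad\text{if }n\le N,\qquad\qquad \mathfrak R\ge c\min(s,rMn_3)/n\quad\text{if }n\ge N.$$

The proof is in Appendix D.

**Remark 4.** Under H1, H2 and H4, Theorems 2 and 3 give $\mathfrak R\asymp\psi$ for all $r$, $s$ and $n\le N$ when the aspect ratio is bounded. Since $\mathfrak R$ is nonincreasing in $n$, bound (8) is also optimal up to $\ell_n$ whenever $n/N$ is bounded below.

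### E. Discussion on Methodologies and Proof Techniques

We use none of the lemmas of [1]. Theorem 1(a) rounds the error tensor randomly and without bias, so that TATV$_a$ bounds the expected number of jumps. Unbiased rounding as a route to penalized-likelihood bounds comes from work of Barron and coauthors; see [17]. Retaining a negative quadratic term through symmetrization follows [18].

For Theorem 2 we expand the noise in the Haar basis, a standard tool for bounded variation [19], and split each coefficient at a threshold. TV pays for the small coefficients. The large ones form arrays of variance $O(e^{-n/K^3})$, and the rank penalty pays for these. Averaging along mode 3 can increase the tubal rank, so the penalty acts on the original slices, with weights that satisfy (4) for every $U$. The resulting trade-off is
$$\frac VK+\frac{rK^2}n\,e^{-n/K^3},$$
and the choice $n/K^3\asymp\log(1+r/V)$ explains the form of (2).

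The lower bound adapts the small-cube constructions of [14], [15]. It uses boxes of unequal sides, confined to at most $r$ layers.

## V. Conclusion

We have found the minimax rate for completion under low tubal rank and sparse gradients, and sharpened the guarantee for TDTV$_a$ at every shape parameter. The results have four limitations. Tuning uses $r$ and $s$. The nonconvex guarantees concern global minimizers. The lower bound requires a bounded aspect ratio. When $\psi>r/\log^3(en)$, our proof of the exact rate uses a search over a net in place of the convex program.

## Appendix A. Some Auxiliary Lemmas

We use the following published results.

- **(F1)** [20]. Let $\epsilon_t$ be independent signs, let $\varphi_t$ be $c_t$-Lipschitz, and let $G,g_t$ be real functions of $x$. Then
$$\mathbb E\sup_x\Big\{G(x)+\sum_t\epsilon_t\varphi_t(g_t(x))\Big\}\le\mathbb E\sup_x\Big\{G(x)+\sum_t\epsilon_tc_tg_t(x)\Big\}.$$
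- **(F2)** [21]. For i.i.d. Hermitian $d\times d$ matrices $\boldsymbol S_t$ and $\theta>0$, $\ \mathbb P\{\lambda_{\max}(\sum_{t\le n}\boldsymbol S_t)\ge x\}\le de^{-\theta x}\|\mathbb Ee^{\theta\boldsymbol S_1}\|^n$.
- **(F3)** [22, Theorem 3.1], combined with Gaussian concentration. Let $\boldsymbol A$ have at most $d$ rows and columns and independent $N(0,v_{ij})$ entries. For $p\ge\log(ed)$,
$$(\mathbb E\|\boldsymbol A\|^{2p})^{1/p}\le C\Big(\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+p\max_{i,j}v_{ij}\Big).$$
- **(F4)** Sudakov's inequality [23]. If $i$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\eta$, their expected maximum is at least $c\eta\sqrt{\log i}$.
- **(F5)** [23, Lemmas 4.7 and 4.10]. For integers $1\le t\le q$, there is $\mathcal C\subset\{0,1\}^q$ with weights at most $t$, pairwise Hamming distances at least $t/4$, and $\log|\mathcal C|\ge ct\log(1+q/t)$.
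- **(F6)** Birgé's lemma [23, Corollary 2.18]. Suppose $i\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log i$. Then every test among them has maximal error probability at least $1/(2e+1)$.

Write $\|g\|_\pi^2=\mathbb Eg(z_1)^2$. H2 gives $\|g\|_2^2\le\mu\|g\|_\pi^2$, and H5 gives $\|g\|_\pi^2\le\nu\|g\|_2^2$. With $\kappa=\underline\sigma^2/4$ and independent signs $\epsilon_t$, put
$$\xi_t=Y_t-F'(\mathcal X^*_{w_t}),\qquad\zeta_t=2\epsilon_t(|\xi_t|+4\alpha\kappa),\qquad Z(g)=\frac1n\sum_{t=1}^n\zeta_tg(z_t).$$
By H4 there is a constant $b$ with $\mathbb E[e^{|\zeta_t|/b}\mid z_t]\le2$. Symmetry and the power series of $\cosh$ give
$$\mathbb E[e^{\theta\zeta_t}\mid z_t]\le1+b^2\theta^2\qquad(|\theta|\le1/b).\tag{9}$$
Hence, for a small constant $\theta_0>0$ and all $g$ with $\|g\|_\infty\le2\alpha+1$,
$$\mathbb E\exp\Big\{\theta_0n\Big(Z(g)-\frac\kappa2\|g\|_\pi^2\Big)\Big\}\le\exp\Big\{-\frac{\theta_0\kappa n}4\|g\|_\pi^2\Big\}.\tag{10}$$

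**Lemma 1.** *Assume H1, H2 and H4. Let $P$ be $P_K$ or the identity. Let $\hat{\mathcal X}$ minimize $\Phi(P\mathcal X)+\mathrm{pen}(\mathcal X)$ over a compact set $\mathbb S\subset\mathbb B(\alpha)$, where $\mathrm{pen}$ is continuous and nonrandom. Fix $\mathcal X^\circ\in\mathbb S$, write $\Delta=\mathcal X-\mathcal X^\circ$, and set*
$$\Psi=\sup_{\mathcal X\in\mathbb S}\Big\{Z(P\Delta)-\frac\kappa2\|P\Delta\|_\pi^2+\mathrm{pen}(\mathcal X^\circ)-\mathrm{pen}(\mathcal X)\Big\}.$$
*Then $\mathbb E\|P\hat{\mathcal X}-\mathcal X^*\|_2^2\le C(\|P\mathcal X^\circ-\mathcal X^*\|_\pi^2+\mathbb E\Psi)$. This remains true if $Z$ is Poissonized, meaning that its sum has an independent Poisson$(n)$ number of i.i.d. terms.*

*Proof.* Let $g=P\Delta$ and $H_t(\mathcal X)=\xi_tg(z_t)-\kappa g(z_t)^2$, so that $\mathbb EH_t=-\kappa\|g\|_\pi^2$. Let $e_t=F'(P\mathcal X^\circ(z_t))-F'(\mathcal X^*(z_t))$ and $B=\sum_te_t^2/(4\kappa n)$. By H1, $\mathbb EB\le C\|P\mathcal X^\circ-\mathcal X^*\|_\pi^2$.

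Strong convexity and the inequality $e_tg\ge-\kappa g^2-e_t^2/(4\kappa)$ give
$$\Phi(P\mathcal X)-\Phi(P\mathcal X^\circ)\ge-\frac1n\sum_tH_t(\mathcal X)-B.$$
Put $G(\mathcal X)=-\frac\kappa2\|g\|_\pi^2+\mathrm{pen}(\mathcal X^\circ)-\mathrm{pen}(\mathcal X)$. The minimality of $\hat{\mathcal X}$ yields
$$\frac\kappa2\|P(\hat{\mathcal X}-\mathcal X^\circ)\|_\pi^2\le B+\sup_{\mathcal X}\Big\{\frac1n\sum_t(H_t-\mathbb EH_t)+G\Big\}.$$
By symmetrization, the expected supremum is at most $\mathbb E\sup\{\frac2n\sum_t\epsilon_tH_t+G\}$. The map $v\mapsto\xi_tv-\kappa v^2$ is $(|\xi_t|+4\alpha\kappa)$-Lipschitz on $[-2\alpha,2\alpha]$, so (F1) bounds this by $\mathbb E\Psi$. The triangle inequality and H2 give the first claim.

The functional $\Psi$ is nonnegative and convex in $Z$. By Jensen's inequality its mean is nondecreasing in the number of summands. A Poisson$(n)$ variable is at least $n$ with probability at least $1/2$, so Poissonization costs a factor of at most two. ∎

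**Lemma 2.** *If $\|\mathcal X\|_\infty\le2\alpha$, then*
$$\|\mathcal X-P_K\mathcal X\|_{L^1}\le\frac{\mathrm{TV}(\mathcal X)}K,\quad\|\mathcal X-P_K\mathcal X\|_2^2\le\frac{4\alpha\,\mathrm{TV}(\mathcal X)}K,\quad\|\mathcal X-P_1\mathcal X\|_2^2\le C\,\mathrm{TV}(\mathcal X)^{3/2}.$$

*Proof.* On a cube $Q$ of side $1/K$, the $L^1$ distance to the mean is at most $|Q|^{-1}\iint_{Q^2}|\mathcal X(x)-\mathcal X(y)|$. Changing one coordinate at a time bounds this by $1/K$ times the variation inside $Q$. Summing over cubes gives the first bound, and boundedness gives the second. The third follows from boundedness and the Poincaré–Sobolev inequality $\|g-P_1g\|_{L^{3/2}}\le C\,\mathrm{TV}(g)$ on the unit cube [24, Chapter 3]. ∎

**Lemma 3.** *For $k=1,2,3$, let $(e^{(k)}_i)_{i\le d_k}$ be real orthonormal systems on $[0,1)$. Put*
$$h_{ijl}=e_i^{(1)}\otimes e_j^{(2)}\otimes e_l^{(3)},\qquad c_{fl}=\int\phi_fe^{(3)}_l,\qquad\beta_f^2=\sum_l|c_{fl}|^2.$$
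*Let $d\ge\max(d_1,d_2)$ and $p=\lceil\log(e^2d)\rceil$. Let $R_{ijl}$ be independent symmetric variables with $d\,\mathbb ER_{ijl}^2+p\|R_{ijl}\|_{(2p)}^2\le\Gamma^2$. Then $\sum_f\beta_f^2\le d_3$, and there is a random $\Theta\ge0$ with $\mathbb E\Theta^2\le C\Gamma^2d_3$ such that every tensor $\Delta$ satisfies*
$$\sum_{i,j,l}R_{ijl}\langle\Delta,h_{ijl}\rangle\le\frac{C\Gamma}{\sqrt N}\sum_f\beta_f\|\boldsymbol\Delta_f\|_*+\Theta\|\Delta\|_2 .$$

*Proof.* The bound on $\sum_f\beta_f^2$ is Bessel's inequality. As a function, $\Delta=n_3^{-1/2}\sum_f\boldsymbol\Delta_f\otimes\phi_f$. So the left side equals $\sum_f\operatorname{tr}(\boldsymbol A_f^T\boldsymbol B_f)$, where
$$\boldsymbol A_f(i,j)=\sum_lR_{ijl}c_{fl},\qquad\boldsymbol B_f=N^{-1/2}\boldsymbol O_1^T\boldsymbol\Delta_f\boldsymbol O_2 .$$
Here $\boldsymbol O_k$ contains the inner products of the normalized indicators of the $n_k$ intervals with the $e_i^{(k)}$, so $\|\boldsymbol O_k\|\le1$. We claim that
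$$(\mathbb E\|\boldsymbol A_f\|^{2p})^{1/p}\le C\Gamma^2\beta_f^2.\tag{11}$$

We argue by conditioning, as in [22, Corollary 3.5]. Treating real and imaginary parts separately, assume that the $c_{fl}$ are real. By symmetry and Jensen's inequality, we may multiply the $R_{ijl}$ by independent standard Gaussians at the cost of a constant. Conditionally on $R$, (F3) then applies with $v_{ij}=\sum_lR_{ijl}^2c_{fl}^2$. These variables are independent, and
$$\mathbb Ev_{ij}\le\Gamma^2\beta_f^2/d,\qquad\|v_{ij}\|_{(p)}\le\Gamma^2\beta_f^2/p.$$
For a row sum $S=\sum_jv_{ij}$, the inequality $(x+y)^{p-1}\le(px)^{p-1}+ey^{p-1}$ and independence give
$$\mathbb ES^p=\sum_j\mathbb Ev_{ij}S^{p-1}\le p^{p-1}\sum_j\mathbb Ev_{ij}^p+e\,\mathbb ES\,\|S\|_{(p)}^{p-1}.$$
Thus $\|S\|_{(p)}\le C(\mathbb ES+p\max_j\|v_{ij}\|_{(p)})\le C\Gamma^2\beta_f^2$. Column sums obey the same bound. A maximum over at most $d^2$ variables costs a factor $d^{2/p}\le e^2$ in $\|\cdot\|_{(p)}$. This proves (11).

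Choose $\omega_f=C\Gamma\beta_f$ with $C$ so large that $\mathbb E\|\boldsymbol A_f\|^{2p}\le e^{-2p}\omega_f^{2p}$, and set $\Theta^2=\sum_{f,j}(\sigma_j(\boldsymbol A_f)-\omega_f)_+^2$. Since $(x-\omega)_+^2\le x^{2p}\omega^{2-2p}$, we have $\mathbb E\Theta^2\le de^{-2p}\sum_f\omega_f^2\le C\Gamma^2d_3$. By von Neumann's trace inequality and Cauchy–Schwarz,
$$\sum_f|\operatorname{tr}(\boldsymbol A_f^T\boldsymbol B_f)|\le\sum_f\omega_f\|\boldsymbol B_f\|_*+\Theta\Big(\sum_f\|\boldsymbol B_f\|_F^2\Big)^{1/2}.$$
The result follows from $\|\boldsymbol O_k\|\le1$. ∎

**Lemma 4.** *Assume H4 and H5, and let $Z$ be Poissonized. Let $\|h\|_2=1$ and $\|h\|_\infty^2\le n/\rho$. Then $G_h=\sqrt nZ(h)$ is symmetric, and for a constant $C_1$ and all $p\ge1$,*
$$\mathbb EG_h^2\le C,\qquad\|G_h\|_{(2p)}^2\le Cp^2(1+1/\rho),\qquad\mathbb E\big[G_h^2\mathbf 1_{|G_h|>C_1\sqrt\rho}\big]\le Ce^{-6\rho}.$$
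*Functions $h$ with disjoint supports give independent variables.*

*Proof.* Independence is a property of Poisson processes, and $\mathbb EG_h^2=\mathbb E\zeta_1^2h(z_1)^2\le C$. The compound Poisson formula and (9) give $\mathbb Ee^{\theta G_h}\le e^{\nu b^2\theta^2}$ for $|\theta|\le\sqrt\rho/b$. Taking $|\theta|=\min(1,\sqrt\rho)/b$ gives the moment bound.

Taking $|\theta|=\sqrt\rho/b$ and $C_1=b(\nu+12)$ gives $\mathbb P(|G_h|>C_1\sqrt\rho)\le2e^{-12\rho}$. The last bound follows by Cauchy–Schwarz if $\rho\ge1$, and from the first bound if $\rho<1$. ∎

**Lemma 5.** *If $\mathcal X^*$ has tubal rank at most $r$ and $\Delta=\mathcal X-\mathcal X^*$, then*
$$W(\Delta)+W(\mathcal X^*)-W(\mathcal X)\le\Big(8r\sum_f\gamma_f^2\Big)^{1/2}\|\Delta\|_2.$$

*Proof.* This is the usual decomposability argument, as in [5]. Write $\boldsymbol\Delta_f=\boldsymbol\Delta'+\boldsymbol\Delta''$, where $\boldsymbol\Delta''$ is the projection onto matrices whose row and column spaces are orthogonal to those of $\boldsymbol X_f^*$. Then $\operatorname{rank}\boldsymbol\Delta'\le2r$ and $\|\boldsymbol X_f\|_*\ge\|\boldsymbol X_f^*\|_*+\|\boldsymbol\Delta''\|_*-\|\boldsymbol\Delta'\|_*$. Therefore
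$$\|\boldsymbol\Delta_f\|_*+\|\boldsymbol X_f^*\|_*-\|\boldsymbol X_f\|_*\le2\|\boldsymbol\Delta'\|_*\le\sqrt{8r}\,\|\boldsymbol\Delta_f\|_F.$$
Multiply by $\gamma_f/\sqrt N$, sum over $f$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 1

Apply Lemma 1 with $P$ the identity, $\mathbb S=\mathbb B(\alpha)$ and $\mathcal X^\circ=\mathcal X^*$. It suffices to bound $\mathbb E\Psi$.

**Part (a).** Consider tensors $\mathcal Q$ with entries in $u\mathbb Z\cap[-2\alpha-1,2\alpha+1]$. This set of values has $q\le(4\alpha+3)\sqrt n$ elements. Let $J(\mathcal Q)=\sum_k\|\nabla_k\mathcal Q\|_{\ell_0}$.

A tensor is determined by its first entry and the positions and sizes of its jumps. So at most $(6Nq)^{j+1}$ of these tensors have $J=j$. Define
$$\Xi=\max_{\mathcal Q}\Big\{Z(\mathcal Q)-\frac\kappa2\|\mathcal Q\|_\pi^2-\frac{(J(\mathcal Q)+1)\log(12Nq)}{\theta_0n}\Big\}.$$
By (10), $\mathbb Ee^{\theta_0n\Xi}\le\sum_{j\ge0}2^{-j-1}=1$, so $\mathbb E\Xi\le0$.

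Given $\Delta$, let $\mathcal Q=u\lfloor\Delta/u+\vartheta\rfloor$ entrywise, with a single uniform $\vartheta\in[0,1)$. Then $\mathbb E_\vartheta\mathcal Q=\Delta$ and $\mathbb E_\vartheta\|\mathcal Q\|_\pi^2\le\|\Delta\|_\pi^2+u^2$. By subadditivity of $\min(1,\cdot)$ and (3),
$$\mathbb E_\vartheta J(\mathcal Q)=\sum_{k,e}\min\Big(1,\frac{|\nabla_k\Delta|_e}u\Big)\le\frac{\mathrm{TATV}_a(\mathcal X)+\mathrm{TATV}_a(\mathcal X^*)}{T_a(u)}.$$
Since $Z$ is linear, averaging over $\vartheta$ shows that, for all $\mathcal X$ simultaneously,
$$Z(\Delta)-\frac\kappa2\|\Delta\|_\pi^2\le\Xi+Cu^2+\frac{C\ell_n}n+\lambda_h\big[\mathrm{TATV}_a(\mathcal X)+\mathrm{TATV}_a(\mathcal X^*)\big].$$
Hence $\mathbb E\Psi\le Cu^2+C\ell_n/n+2\,\mathrm{pen}(\mathcal X^*)$. By (3), $\lambda_h\mathrm{TATV}_a(\mathcal X^*)\le C\varepsilon(1+\min(a,1)/u)$. Substituting the value of $u$ proves (a).

**Part (b).** We may assume $n\ge mn_3\ell_n$, since otherwise the bound is trivial. Let $\boldsymbol E_{ijl}$ be the block-diagonal matrix with blocks $U_{fl}\boldsymbol e_i\boldsymbol e_j^T$, $f\in[n_3]$. Its norm is at most one. By H3 and unitarity, $\mathbb E\boldsymbol E_{w_1}\boldsymbol E_{w_1}^H$ and $\mathbb E\boldsymbol E_{w_1}^H\boldsymbol E_{w_1}$ have norm at most $\nu/(mn_3)$.

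Let $\boldsymbol S_t$ be the Hermitian dilation of $\zeta_t\boldsymbol E_{w_t}$. By (9), $\|\mathbb Ee^{\theta\boldsymbol S_t}\|\le\exp(b^2\theta^2\nu/(mn_3))$ for $0<\theta\le1/b$. Apply (F2) with $\theta=b^{-1}\sqrt{mn_3\ell_n/n}$. With probability at least $1-n^{-2}$,
$$\Big\|\frac1n\sum_t\zeta_t\boldsymbol E_{w_t}\Big\|\le\eta:=C\sqrt{\frac{\ell_n}{nmn_3}}.$$
On this event, duality and H2 give
$$Z(\Delta)-\frac\kappa2\|\Delta\|_\pi^2\le\sum_{f,j}\Big[\eta\sigma_j(\boldsymbol\Delta_f)-\frac{\kappa\sigma_j(\boldsymbol\Delta_f)^2}{2\mu N}\Big]\le\frac{CM\ell_n}n\sum_{f,j}\min\Big(1,\frac{\sigma_j(\boldsymbol\Delta_f)}{m\tau}\Big).$$
The last step bounds each bracket by $\min(CN\eta^2,\eta\sigma_j)$.

Suppose $n_1=m$; the other case is symmetric. Each row of $\boldsymbol X_f$ is the first row plus a partial sum of rows of $(\nabla_1\mathcal X)_f$, and the partial-sum matrix has norm at most $m$. With $r_f=\operatorname{rank}\boldsymbol X_f^*$, Weyl's inequality gives
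$$\sigma_{j+r_f+1}(\boldsymbol\Delta_f)\le m\,\sigma_j((\nabla_1\mathcal X)_f).$$
By (3), the sum of minima above is at most $\tilde r+n_3+\mathrm{TCTV}_a(\mathcal X)/T_a(\tau)$. So on this event
$$\Psi\le C(\tilde r+n_3)M\ell_n/n+\mathrm{pen}(\mathcal X^*).$$

Off the event, $\Psi\le\frac{2\alpha}n\sum_t|\zeta_t|+\mathrm{pen}(\mathcal X^*)$. The first term contributes at most $C/n$ to the mean, by Cauchy–Schwarz. Finally, $\operatorname{rank}(\nabla_k\mathcal X^*)_f\le r_f$ for $k=1,2$, so (3) gives $\mathrm{TCTV}_a(\mathcal X^*)\le2\tilde r(1+a/\tau)T_a(\tau)$. This proves (b).

Bound (8) follows because $n^{-1/2}\le\min(\sqrt\varepsilon,\tau)$ and the MSE never exceeds $4\alpha^2$. ∎

## Appendix C. Proof of Theorem 2

Suppose first that $\Pi$ is known. Keep observation $t$ with probability $1/(\mu N\pi_{w_t})$. The retained positions are i.i.d. uniform. By Chebyshev's inequality there are at least $n'=\lceil n/(2\mu)\rceil$ of them, except with probability at most $4\mu/n$. Use the first $n'$, or output zero if there are fewer. Replacing $n$ by $n'$ multiplies $\psi$ by at most $2\mu$. We may therefore assume H5.

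Voxel averaging is an orthogonal projection that fixes $\mathcal X^*$, so $\|\check{\mathcal X}-\mathcal X^*\|_2\le\|P\hat{\mathcal X}-\mathcal X^*\|_2$.

**Lemma 6.** *Let $\mathcal X^*\in\mathbb K(r,s)$, $P=P_K$ with $K=2^J$, and $\lambda_h=C_0/K$. Put*
$$\rho=n/K^3,\qquad p=\lceil\log(e^2K)\rceil,\qquad\Gamma_K^2=Ke^{-\rho}+p^3(1+1/\rho).$$
*Then*
$$\mathbb E\|\check{\mathcal X}-\mathcal X^*\|_2^2\le C\Big(\frac1n+\frac VK\Big)+\frac Cn\begin{cases}K^3e^{-6\rho}&\text{if }\lambda_g=0,\\ rK\Gamma_K^2&\text{if }\lambda_g=C_0\Gamma_K/\sqrt n.\end{cases}$$

*Proof.* Use the Poissonized Lemma 1 with $\mathcal X^\circ=\mathcal X^*$. Its bias term is at most $CV/K$ by Lemma 2 and (7).

The range of $P_K$ has an orthonormal Haar basis. It consists of the constant function and seven families at each level $j=0,\dots,J-1$. Each family is a product system as in Lemma 3, with $d_1=d_2=d_3=2^j$. Its members have mean zero and modulus $2^{3j/2}$ on disjoint dyadic cubes of side $2^{-j}$. We have
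$$Z(P_K\Delta)=Z(1)\langle\Delta,1\rangle+n^{-1/2}\sum_hG_h\langle\Delta,h\rangle,\qquad\mathbb EZ(1)^2\le C/n.$$

*Small coefficients.* Within one family at level $j$, Lemma 2 gives
$$\sum_h|\langle\Delta,h\rangle|\le2^{3j/2}\|\Delta-P_{2^j}\Delta\|_{L^1}\le2^{j/2}\,\mathrm{TV}(\Delta).$$
So the terms with $|G_h|\le C_1\sqrt\rho$ contribute at most $C\sqrt{\rho K/n}\,\mathrm{TV}(\Delta)=C\,\mathrm{TV}(\Delta)/K$. Put $R_h=G_h\mathbf 1_{|G_h|>C_1\sqrt\rho}$. Lemma 2 also gives $\|P_K\Delta\|_2^2\ge\|\Delta\|_2^2-4\alpha\mathrm{TV}(\Delta)/K$. By (7), for $C_0$ large,
$$C\,\mathrm{TV}(\Delta)/K+\lambda_h[S_a(\mathcal X^*)-S_a(\mathcal X)]\le2\lambda_hS_a(\mathcal X^*)\le6C_0V/K.$$
Combining these bounds,
$$\Psi\le\frac{CV}K+\sup_{\mathcal X}\Big\{|Z(1)|\|\Delta\|_2+\frac1{\sqrt n}\sum_hR_h\langle\Delta,h\rangle-c\|\Delta\|_2^2+\lambda_g[W(\mathcal X^*)-W(\mathcal X)]\Big\}.\tag{12}$$

*Large coefficients, $\lambda_g=0$.* By Cauchy–Schwarz, the supremum in (12) is at most $C(Z(1)^2+n^{-1}\sum_hR_h^2)$. Lemma 4 gives the first bound.

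*Large coefficients, $\lambda_g>0$.* By Lemma 4, each family satisfies the hypotheses of Lemma 3 with $d=K$ and $\Gamma=C\Gamma_K$. At level $j$ the third factors lie in the range of $P^{(1)}_{2^{j+1}}$, so $\beta_f\le\|P^{(1)}_{2^{j+1}}\phi_f\|_{L^2}$. Summing over families,
$$\sum_hR_h\langle\Delta,h\rangle\le C\Gamma_KW(\Delta)+\Theta\|\Delta\|_2,\qquad\|\Theta\|_{(2)}\le C\Gamma_K\sum_{j<J}2^{j/2}\le C\Gamma_K\sqrt K.$$
By Lemma 5 and (4), the supremum in (12) is at most $C(Z(1)^2+\Theta^2/n+\lambda_g^2rK)$. Taking expectations gives the second bound. ∎

**Proof of part (a).** We tune according to the term that attains the minimum in (2).

*The term $1$ or $V^{3/2}$.* Take $P=P_1$ and $\lambda_g=\lambda_h=0$. Then $\Psi\le CZ(1)^2$. Lemmas 1 and 2 give risk at most $C(1/n+\min(1,V^{3/2}))$.

*The term $\psi_4=rMn_3/n\le1$.* Take $P$ to be the identity, $\lambda_h=0$ and $\lambda_g=C_0\Gamma_0/\sqrt n$, where $\Gamma_0^2=M+p^3N/n$ and $p=\lceil\log(e^2M)\rceil$. Apply Lemma 4 to the normalized voxel indicators, with $\rho=n/N$. Since $p^3\le CM$, Lemma 3 applies with $R_h=G_h$, $d=M$, $\beta_f=1$ and $\Gamma=C\Gamma_0$. Lemmas 1 and 5 then give risk at most
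$$Crn_3\Gamma_0^2/n\le C(\psi_4+\psi_4^2p^3/r).$$
Here $M\le n$, so $p\le C\log(en)$.

*The term $\psi_3=V/K_*$, where $\Lambda=\log(1+\bar r/V)$ and $K_*=(n/\Lambda)^{1/3}$.* Since $\psi_3\le\min(1,V^{3/2})$, we have $K_*\ge\max(V,V^{-1/2})\ge1$. Let $K$ be the power of two in $(K_*/2,K_*]$. Then $\rho\ge\Lambda$ and $V/K\le2\psi_3$. The inequality $x/(1+x)\le\log(1+x)$ gives $\bar re^{-\Lambda}\le V\Lambda$, and hence
$$\bar rK^2e^{-\Lambda}/n\le\psi_3.\tag{13}$$
We apply Lemma 6 in three cases.

1. If $\Lambda\ge\frac12\log K$, take $\lambda_g=0$. Then $K^3e^{-6\rho}\le1$.
2. If $r\ge n^{1/3}$, take $\lambda_g=0$. With $x=n^{1/3}/V$, the condition $\psi_3\le1$ reads $\log(1+x)\le x^3$, which forces $x\ge1/2$. So $\Lambda\ge\log\frac32$ and $K\le2\bar r$. By (13), $K^3e^{-6\rho}/n\le2\psi_3$.
3. Otherwise take $\lambda_g=C_0\Gamma_K/\sqrt n$. Now $r=\bar r$ and $p^3\le C\sqrt K\le CKe^{-\Lambda}$. If $\Lambda\ge1$, (13) gives $rK\Gamma_K^2/n\le C\psi_3$. If $\Lambda<1$, (13) gives $rK^2/n\le e\psi_3$. Then $p\le C\log(en)$, and the only additional term is
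$$\frac{rKp^3}{n\rho}=\frac{rK^4p^3}{n^2}\le\frac{e^2\psi_3^2p^3}r.$$

This proves (a).

**Proof of part (b).** The second-order term arose only for $\psi_4$, and for $\psi_3$ in a case where $rK^2/n\le e\psi_3$. We remove it by a local-entropy argument in the style of Le Cam and Birgé.

Let $P$ be the identity in the first case and $P_K$ in the second. Let $d_1\times d_2\times d_3$ be its grid, and put $d=\max(d_1,d_2)$ and $D=rdd_3$. For a large constant $C_2$, set
$$\eta^2=C_2D/n+16\sup_{\mathcal X\in\mathbb K(r,s)}\|\mathcal X-P\mathcal X\|_2^2 .$$
By Lemma 2, $\eta^2\le C\psi$. Let $\mathbb S$ be a maximal $\eta$-separated subset of $\mathbb K(r,s)$, and minimize $\Phi(\mathcal X)$ over $\mathbb S$.

Choose $\mathcal X^\circ\in\mathbb S$ within distance $\eta$ of $\mathcal X^*$. List the differences $\mathcal X-\mathcal X^\circ$, $\mathcal X\in\mathbb S$, as $\Delta_1,\Delta_2,\dots$ in increasing order of norm. Each has tubal rank at most $2r$, and the $P\Delta_i$ are $\eta/2$-separated.

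Apply Lemma 3 to the normalized indicators of the grid cells, with standard Gaussian $R_h$ and $\Gamma^2=Cd$. Since $\|\boldsymbol\Delta_f\|_*\le\sqrt{2r}\|\boldsymbol\Delta_f\|_F$ for these differences, Lemma 3 and (F4) give
$$c\eta\sqrt{\log i}\le\mathbb E\max_{i'\le i}\sum_hR_h\langle\Delta_{i'},h\rangle\le C\sqrt D\,\|\Delta_i\|_2 .$$
Thus $n\|\Delta_i\|_\pi^2\ge cC_2\log i$.

Now use Lemma 1 with no pooling and no penalty. For $C_2$ large, (10) gives $\mathbb Ee^{\theta_0n\Psi}\le\sum_ii^{-2}\le2$. So $\mathbb E\Psi\le C/n$, and the risk is at most $C(\eta^2+1/n)\le C\psi$. ∎

## Appendix D. Proof of Theorem 3

Constants may now depend on $A$. We have $N\le A^2L^3$ and $s\ge VL^2$. By H1, the divergence between the sample laws under $\mathcal X$ and $\mathcal X'$ is at most $\frac12n\overline\sigma^2\|\mathcal X-\mathcal X'\|_\pi^2$. Applying (F6) to two constant tensors gives $\mathfrak R\ge c/n$.

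**Lemma 7.** *Let $1\le K'\le K\le L$ be real. Let $q_2\le K'$ and $t\le q:=q_2\lfloor K\rfloor^2$ be positive integers. If $\min(t,q_2)\le r$ and $2tL^2\le sKK'$, then*
$$\mathfrak R\ge c\,t\min\Big\{\frac1{K^2K'},\ \frac{\log(1+q/t)}n\Big\}.$$

*Proof.* Put $v=1/(K^2K')$. Place in the index set a $\lfloor K\rfloor\times\lfloor K'\rfloor\times\lfloor K\rfloor$ array of disjoint boxes with sides $\lfloor L/K\rfloor$, $\lfloor L/K'\rfloor$, $\lfloor L/K\rfloor$. Each box holds a fraction at least $cv$ of all entries, and each face has at most $L^2/(KK')$ entries.

Keep the $q_2$ layers perpendicular to mode 2 that have the least $\Pi$-mass. Their $q$ boxes have average mass at most $8v$, so $\lceil q/2\rceil$ of them have mass at most $16v$. Apply (F5) to these boxes with weight $\lceil t/2\rceil$. To each word associate the tensor equal to $\beta\le\alpha$ on the selected boxes and zero elsewhere.

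Such a tensor has at most $2tL^2/(KK')\le s$ jumps in each mode. All rows of all its frontal slices lie in the span of at most $\min(t,q_2)$ interval indicators. The same is then true of the transformed slices, so its tubal rank is at most $r$ for every $U$.

Pairwise squared distances are at least $c\beta^2tv$, and divergences are at most $Cn\beta^2tv$. Take $\beta^2=c'\min\{1,\log(1+q/t)/(nv)\}$ with $c'$ small, and apply (F6). ∎

For $y>0$, put $\Lambda(y)=\log(1+\bar r/y)$ and $K(y)=(n/\Lambda(y))^{1/3}$.

**Lemma 8.** *If $n\le N$, $0<y\le V$ and $y\le K(y)\le L$, then $\mathfrak R\ge c\min\{y/K(y),\,y^{3/2}\}$.*

*Proof.* Write $K=K(y)$ and $\Lambda=\Lambda(y)$.

*Case $yK^2\ge27$.* Then $K\ge3$. Set
$$w=\min(y,\bar r),\qquad K'=Kw/y,\qquad q_2=\lfloor\min(\bar r,K')\rfloor,\qquad t=\lfloor wK^2/8\rfloor.$$
We have $\max(1,w)\le K'\le K$ and $wK^2\ge9$. It follows that $t\ge wK^2/16$, that $q/t\ge\min(\bar r,K')/w\ge1$, and that $2t\le yKK'$. So Lemma 7 applies, and its first term satisfies $t/(K^2K')\ge y/(16K)$.

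Since $y\Lambda K^2/n=y/K$, it remains to show that $w\log(1+q/t)\ge cy\Lambda$.

- If $y\ge\bar r$, this follows from $y\Lambda\le\bar r=w$.
- If $y<\bar r\le K$, then $w=y$ and $\log(1+q/t)\ge\Lambda$.
- If $K<\bar r$, then $w=y$ and $\bar r\le n^{1/3}=K\Lambda^{1/3}$. So $\Lambda>1$ and $\Lambda\le\frac13\log\Lambda+\log(1+K/y)$. Hence $\log(1+q/t)\ge\log(1+K/y)\ge\frac23\Lambda$.

*Case $yK^2<27$.* Then $y<3$, and $x:=ny^{3/2}$ satisfies $x\le C\Lambda$. If $x\le3^{3/2}A^2$, the bound $\mathfrak R\ge c/n$ suffices.

Otherwise $n\le A^2L^3$ shows that $\sqrt{3/y}\in[1,L]$. Apply Lemma 7 with both grid parameters equal to $\sqrt{3/y}$, with $q_2=\lfloor\sqrt{3/y}\rfloor$ and with $t=1$. This gives
$$\mathfrak R\ge c\min\{y^{3/2},\ \log(1+y^{-3/2})/n\}.$$
Since $\bar r/y\le x^{1/3}y^{-3/2}$, we have $x\le C\Lambda\le C\log x+C\log(1+y^{-3/2})$. As $y<3$, this implies $x\le C\log(1+y^{-3/2})$. So $\mathfrak R\ge cy^{3/2}$. ∎

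**Proof of Theorem 3.** Let $n\le N$. The functions $K(y)$ and $y/K(y)$ are continuous and increasing, and both tend to zero as $y\to0$. Let $y$ be the largest number in $(0,V]$ with $y\le K(y)\le L$. One of the following holds.

1. $y=V$. Lemma 8 gives $\mathfrak R\ge c\min\{V/K(V),V^{3/2}\}$.
2. $y=K(y)$. Then $n=y^3\Lambda(y)\le y^2n^{1/3}$, so $y\ge1$. Lemma 8 gives $\mathfrak R\ge c$.
3. $K(y)=L$. Then $\Lambda(y)=n/L^3\le A^2$, so $\bar r/y\le C$. Hence $y\ge c$ and $y\Lambda(y)\ge c\bar r$. Therefore
$$\frac y{K(y)}=\frac{y\Lambda(y)L^2}n\ge\frac{c\bar rL^2}n\ge c\min\Big(1,\frac{rMn_3}n\Big),$$
and Lemma 8 gives $\mathfrak R\ge c\min(1,rMn_3/n)$.

In each case, together with $\mathfrak R\ge c/n$, we obtain $\mathfrak R\ge c\psi$.

For $n\ge N$ and $s\ge2$, apply Lemma 7 with $K=K'=L$, $q_2=\min(r,L)$ and $t=\min(q,\lfloor s/2\rfloor)$. For $s=1$, use $\mathfrak R\ge c/n$. ∎
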